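# Sharp Smoothness Analysis of Adversarial Training for Nonlinear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training minimizes a maximum of losses, which can have kinks in the parameter space. Kanai et al. showed that this loss is nevertheless smooth for linear classifiers, outside a singular set determined by the constraint on attacks. For nonlinear models, known smoothness bounds follow one non-degenerate local maximum or assume strong concavity, and so they exclude jumps of the optimal attack. We allow arbitrary jumps and prove that the optimal attack is Lipschitz continuous on average over the data. Suppose that the data have a density $\rho$ on $\mathbb R^d$ and that the input gradient of the loss has norm at least $g_{\min}$ at optimal attacks. Under the standard Lipschitz assumptions, the population adversarial loss with $L_2$ radius $\varepsilon$ is then smooth with constant

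$$C_{\theta\theta}+\frac{\varepsilon C_{\theta x}^2}{g_{\min}}\Big(d-1+\varepsilon\int\|\nabla\rho\|\Big).$$

This requires no concavity, no input Hessian and no restriction on $\varepsilon$. The constant is exactly optimal for every isotropic Gaussian, every $d\ge2$ and every $\varepsilon$. We also find the optimal constant for the $L_\infty$ constraint, characterize the norms that preserve smoothness, and give versions for finite training sets.

## 1 Introduction

Small perturbations of an input can change the prediction of a neural network. The standard defense is adversarial training, which minimizes the worst loss over a norm ball around each data point [9]. Guarantees for gradient methods usually require a Lipschitz continuous gradient, so it matters whether this adversarial loss has one.

Liu et al. [8] proved a Lipschitz bound with an additive error proportional to the radius $\varepsilon$. Kanai et al. [7] removed the error for binary linear classification. With the $L_2$ constraint, their smoothness constant is $C_{\theta\theta}+\varepsilon C_{\theta x}/\theta_{\min}$ where $\|\theta\|\ge\theta_{\min}$. With the $L_\infty$ constraint, the loss is smooth within each orthant. For nonlinear models, they tracked one local maximum with the implicit function theorem. As they point out, this argument fails when the attack switches between local maxima.

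We extend both of their linear theorems to nonlinear models with globally optimal attacks. A switch does create a kink in the loss of a single data point, so any such extension must involve averaging. Our main observation is that an attack can be sensitive to the parameter only where it has a large divergence as a function of the input. Since perturbations are bounded, the mean of this divergence is bounded.

First, we use this observation to prove that the population adversarial loss is smooth (Theorems 1 and 2), and we show that both constants are optimal (Theorem 3). Next, we show that a norm preserves smoothness for all the models we consider exactly when it does so for linear ones. For $L_p$ constraints this means $1<p\le2$. For $2<p<\infty$, the optimal Hölder exponent of the gradient is $1/(p-1)$ (Theorem 4). We then allow the input gradient to vanish (Theorem 5). Finally, for $N$ samples and $m$ parameters, we multiply the additive error of [8] by a factor of order $m\log N/N$ (Theorem 6).

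## 2 Preliminaries

### 2.1 Adversarial loss and known smoothness bounds

Let $\|\cdot\|$ be the Euclidean norm, and let $K\subset\mathbb R^d$ be the unit ball of the norm that constrains attacks. Write $\|v\|_*=\max_{\omega\in K}v\cdot\omega$ and $r_K=\max_{\omega\in K}\|\omega\|$. For a data density $\rho$, define

$$\ell_\varepsilon(x,\theta)=\max_{x'\in x+\varepsilon K}\ell(x',\theta),\qquad L_\varepsilon(\theta)=\mathbb E_{x\sim\rho}\,\ell_\varepsilon(x,\theta).$$

Let $A(x,\theta)$ be the set of global maximizers, which we call optimal attacks. Given a measurable choice $x'(\theta)\in A(x,\theta)$, put

$$G(\theta)=\mathbb E\,\nabla_\theta\ell(x'(\theta),\theta).$$

Throughout, $\Theta\subset\mathbb R^m$ is open and convex, and $\mathcal X$ is an open set containing $\operatorname{supp}\rho+\varepsilon K$. The loss $\ell$ is $C^1$ on $\mathbb R^d\times\Theta$, and $\ell_\varepsilon(\cdot,\theta)$ is integrable. We always impose the assumption used in [7, 8].

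**Assumption 1.** On $\mathcal X\times\Theta$, we have $\|\nabla_\theta\ell\|\le C_\theta$ and

$$\|\nabla_\theta\ell(x_1,\theta_1)-\nabla_\theta\ell(x_2,\theta_2)\|\le C_{\theta\theta}\|\theta_1-\theta_2\|+C_{\theta x}\|x_1-x_2\|.$$

This gives

$$\|G(\theta_1)-G(\theta_2)\|\le C_{\theta\theta}\|\theta_1-\theta_2\|+C_{\theta x}\,\mathbb E\|x'(\theta_1)-x'(\theta_2)\|.\tag{1}$$

Bounding the last distance by the diameter of the feasible region yields the estimate of Liu et al. [8]:

$$\|G(\theta_1)-G(\theta_2)\|\le C_{\theta\theta}\|\theta_1-\theta_2\|+2\varepsilon r_KC_{\theta x}.\tag{2}$$

For linear models with the $L_2$ constraint, Kanai et al. [7, Lemma 2] bound that distance by $(\varepsilon/\theta_{\min})\|\theta_1-\theta_2\|$.

### 2.2 Models, constraints and data

**Models.** Optimal attacks do not change under an increasing transformation of the loss. We call a $C^1$ function $f$ a *score with constant $B$* if $\ell=\varphi\circ f$ for a strictly increasing $\varphi$ and

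$$\|\nabla_\theta f(x_1,\theta)-\nabla_\theta f(x_2,\theta)\|\le B\|x_1-x_2\|\quad\text{on }\mathcal X\times\Theta .$$

This adds no assumption, because $f=\ell$ and $B=C_{\theta x}$ are always admissible. We fix a score and define its *slopes*

$$g(x,\theta)=\min_{x'\in A(x,\theta)}\|\nabla_xf(x',\theta)\|_*,\qquad g_\infty(x,\theta)=\min_{x'\in A(x,\theta)}\min_i|\partial_{x_i}f(x',\theta)|.$$

Both are lower semicontinuous, since $A$ is locally bounded and has a closed graph. The linear logistic model has the score $f=-y\,\theta\cdot x$, for which $B=1$, $g=\|\theta\|_*$ and $g_\infty=\min_i|\theta_i|$.

**Constraints.** We use the following form of strong convexity for sets.

**Definition 1.** For $c>0$, the ball $K$ is *$c$-curved* if

$$\nu\cdot(\omega-\omega')\ge\frac c2\|\omega-\omega'\|^2\quad\text{whenever }\omega,\omega'\in K\text{ and }\nu\cdot\omega=\|\nu\|_*=1 .$$

The $L_2$ ball is $1$-curved. More generally, the $L_p$ ball is $(p-1)$-curved for $1<p\le2$. Indeed, $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ [3], and $\|\cdot\|_p\ge\|\cdot\|$.

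**Data.** We assume that $\rho$ has finite total variation

$$I=\sup\Big\{\int\rho\,\operatorname{div}v\,dx:\ v\in C^1_c(\mathbb R^d;\mathbb R^d),\ v(x)\in K\text{ for all }x\Big\}.$$

For smooth $\rho$, this is $\int\|\nabla\rho\|_*$. It is convex in $\rho$ and invariant under translations. With the $L_2$ constraint, any mixture of Gaussians with isotropic variance $\sigma^2$ has $I\le\sqrt d/\sigma$. The uniform density on $\sigma K$ has $I=d/\sigma$.

We suppress labels. With several classes, one applies the bounds to each class and averages, which replaces $I$ by its mean over classes.

### 2.3 Related work

Sinha et al. [11] proved smoothness of a penalized adversarial loss when the penalty makes the inner problem strongly concave. Abdollahpoorrostam et al. [1] note that such penalties pull attacks close to the clean data. Xiao et al. [14] treated $L_p$ constraints under local strong concavity. Without concavity, stability analyses use approximate smoothness of the form (2) [13] or weak convexity [15]. Ostrovskii et al. [10] handle non-concave inner problems when the feasible region is small relative to the target accuracy. Xing et al. [16] inject noise so that training avoids non-differentiable points with high probability.

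Another approach replaces the objective by a smoothed version in the parameter space, using EntropySGD [7] or the Moreau envelope [15]. The log-Hessian estimates of [4, 5] apply to the former. Our results concern the adversarial loss itself. We are not aware of an earlier Lipschitz bound for its gradient that covers general models with jumping attacks.

The closest idea outside adversarial training comes from non-convex online learning. There, a random linear term makes a global minimizer stable in expectation [2, 12]. In our problem the randomness translates the constraint instead, so its geometry becomes decisive. Our proofs also use two standard devices: replacing a maximizer by a Gibbs average, and deducing almost-everywhere uniqueness from Rademacher's theorem, as in optimal transport [6].

## 3 Smoothness of the population adversarial loss

We begin with an example showing that averaging is necessary. Take the $L_2$ constraint with $\varepsilon=1$ and $\ell(z,\theta)=z_1+z_2^2+\theta z_2$. The input gradient has norm at least one everywhere. At $x=0$ and $\theta=0$, the optimal attacks are $(1/2,\pm\sqrt3/2)$, and

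$$\ell_\varepsilon(0,\theta)=\tfrac54+\tfrac{\sqrt3}2|\theta|+o(\theta).$$

Thus the theorem of [7] cannot extend to nonlinear models point by point. For a fixed parameter, however, such ties are rare.

**Lemma 1.** Fix $\theta$. If $K$ is curved, the optimal attack is unique for almost every $x$ with $g(x,\theta)>0$. If $K=[-1,1]^d$, the same holds with $g_\infty$. If the optimal attack is unique for $\rho$-almost every $x$, then $L_\varepsilon$ is differentiable at $\theta$ and $\nabla L_\varepsilon(\theta)=G(\theta)$.

Following the strategy of [7], it remains to bound the last term of (1). All proofs are in Appendix A.

### 3.1 The $L_2$ constraint and other curved constraints

**Lemma 2.** Let $K$ be $c$-curved, and suppose that $g\ge g_{\min}>0$ on $\operatorname{supp}\rho\times\Theta$. For all $\theta_1,\theta_2\in\Theta$,

$$\mathbb E\|x'(\theta_1)-x'(\theta_2)\|\le\frac{\varepsilon B\,(d-1+\varepsilon I)}{c\,g_{\min}}\,\|\theta_1-\theta_2\|.$$

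Combining Lemmas 1 and 2 with (1) gives the main result.

**Theorem 1.** Let $K$ be $c$-curved, and suppose that $g\ge g_{\min}>0$ on $\operatorname{supp}\rho\times\Theta$. Then $L_\varepsilon$ is differentiable, and for all $\theta_1,\theta_2\in\Theta$,

$$\|\nabla L_\varepsilon(\theta_1)-\nabla L_\varepsilon(\theta_2)\|\le\Big(C_{\theta\theta}+\frac{\varepsilon BC_{\theta x}}{c\,g_{\min}}\,(d-1+\varepsilon I)\Big)\|\theta_1-\theta_2\|.$$

For linear models with the $L_2$ constraint, the hypothesis is exactly $\|\theta\|\ge\theta_{\min}$. In fact, Lemma 2 contains the bound of [7] on convex parameter sets. The linear perturbation does not depend on $x$ and lies in a plane containing $\theta_1$ and $\theta_2$. We may therefore take $d=2$ and let $I\to0$, which gives $\varepsilon/\theta_{\min}$.

The hypothesis also holds for some deep models. Consider a network with scalar output, $H$ hidden layers, non-increasing widths and smooth activations with derivative at least $a>0$. By the chain rule, its input gradient has norm at least $a^H\prod_j\sigma_{\min}(W_j)$. For bounded data, Theorem 1 therefore applies near every parameter whose weight matrices $W_j$ have full rank.

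### 3.2 The $L_\infty$ constraint

For nonlinear models, the condition $\theta_i\neq0$ of [7, Theorem 2] becomes a lower bound on $g_\infty$. Optimal attacks then lie at vertices of the cube, but they can still jump between vertices.

**Lemma 3.** Let $K=[-1,1]^d$, and suppose that $g_\infty\ge g_{\min}>0$ on $\operatorname{supp}\rho\times\Theta$. Then

$$\mathbb E\|x'(\theta_1)-x'(\theta_2)\|\le\frac{\varepsilon^2BI}{g_{\min}}\,\|\theta_1-\theta_2\|.$$

Lemma 1 and (1) again convert this into smoothness.

**Theorem 2.** Under the hypotheses of Lemma 3, $L_\varepsilon$ is differentiable and

$$\|\nabla L_\varepsilon(\theta_1)-\nabla L_\varepsilon(\theta_2)\|\le\Big(C_{\theta\theta}+\frac{\varepsilon^2BC_{\theta x}I}{g_{\min}}\Big)\|\theta_1-\theta_2\|.$$

### 3.3 Optimality of the constants

**Theorem 3.** Let $d\ge2$, and let $\rho$ be a non-increasing function of $\|x\|$ with $I<\infty$ and $\mathbb E\|x\|<\infty$. Fix any $\varepsilon,B,C_{\theta x},g_{\min}>0$ and $C_{\theta\theta}\ge0$. For the $L_2$ constraint ($c=1$), the constant in Theorem 1 equals the supremum of the Lipschitz constant of $\nabla L_\varepsilon$ over all losses and parameter sets satisfying its hypotheses. The same holds for Theorem 2. In both cases, losses with one parameter suffice.

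The local bounds of [7] suggest that flatness in the input space harms smoothness in the parameter space, with flatness measured by the input Hessian. Theorems 1–3 give the exact worst-case trade-off for the population loss. It is governed by the first-order quantity $g_{\min}$.

### 3.4 Other constraints

**Theorem 4.** Let $d\ge2$, and let $\rho$ have compact support.

1. Let $K$ be the $L_p$ ball with $2<p<\infty$, and suppose that $g\ge g_{\min}>0$ on $\operatorname{supp}\rho\times\Theta$. Then $L_\varepsilon$ is differentiable, and its gradient is locally Hölder continuous with exponent $1/(p-1)$.
2. Consider the linear logistic model on $\mathbb R^d\setminus\{0\}$. If $L_\varepsilon$ has a locally Lipschitz gradient, then $K$ is curved. For $2<p<\infty$, the exponent $1/(p-1)$ cannot be increased. For $p\in\{1,\infty\}$, $L_\varepsilon$ has non-differentiable points.

Hence, for every $L_p$ constraint, linear models already have the worst order of smoothness among models whose slope $g$ is bounded below.

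### 3.5 Attacks with small input gradients

The next results need no lower bound on the slope. Given $\theta_1,\theta_2\in\Theta$, let $\bar g(x)$ be the minimum of $g(x,\theta)$ over the segment between them.

**Lemma 4.** If $K$ is $c$-curved, then every measurable choice of optimal attacks satisfies

$$\mathbb E\big[\bar g(x)\,\|x'(\theta_1)-x'(\theta_2)\|\big]\le\frac{\varepsilon B\,(d+\varepsilon I)}c\,\|\theta_1-\theta_2\|.$$

Splitting the expectation in (1) according to whether $\bar g\ge\gamma$ gives the following.

**Theorem 5.** If $K$ is $c$-curved, then for every $\gamma>0$,

$$\|G(\theta_1)-G(\theta_2)\|\le\Big(C_{\theta\theta}+\frac{\varepsilon BC_{\theta x}(d+\varepsilon I)}{c\,\gamma}\Big)\|\theta_1-\theta_2\|+2\varepsilon r_KC_{\theta x}\,\mathbb P(\bar g<\gamma).$$

So the additive error in (2) is incurred only on data whose attacks are nearly critical points of the score.

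This term cannot be dropped. Let $\zeta_1,\zeta_2$ be smooth bumps of height one with disjoint supports, and suppose that both peaks lie inside the feasible region of every data point. Then $\ell=(1+\theta)\zeta_1+(1-\theta)\zeta_2$ gives $L_\varepsilon=1+|\theta|$ for $|\theta|<1$. Interior maxima are the favorable case in the local analysis of [7], but kinks caused by ties between them can survive averaging.

### 3.6 Limitations of the analysis

Our results concern exact attacks and do not cover a fixed number of projected gradient steps. As in [7, 8], Assumption 1 excludes ReLU activations. The constants grow with the input dimension, and Theorem 3 shows that avoiding this requires further assumptions. The condition on $g_\infty$ is restrictive in high dimensions, although Theorem 4 shows that a condition on $g$ cannot replace it. Finally, a training set has no density. We address this point next.

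## 4 Smoothness on finite training sets

For independent samples $x_1,\dots,x_N$, let

$$\hat L_\varepsilon(\theta)=\frac1N\sum_n\ell_\varepsilon(x_n,\theta),\qquad \hat G(\theta)=\frac1N\sum_n\nabla_\theta\ell(x_n'(\theta),\theta).$$

Put $\kappa=\varepsilon r_KC_{\theta x}$, so that the additive error in (2) is $2\kappa$.

**Theorem 6.** Assume the hypotheses of Theorem 1 or 2, let $C_s$ be the resulting smoothness constant, and suppose that $\kappa,C_s>0$. Let $\alpha,\eta\in(0,1)$. Let $\Theta_0$ be a convex subset of a ball of radius $R$ whose closed $(2\alpha\kappa/C_s)$-neighborhood lies in $\Theta$. Suppose that

$$N\alpha\ge m\log\Big[\Big(1+\frac4\alpha\Big)\Big(1+\frac{4RC_s}{\alpha^2\kappa}\Big)\Big]+\log\frac1\eta .$$

With probability at least $1-\eta$, for all $\theta_1,\theta_2\in\Theta_0$ and all choices of optimal attacks,

$$\|\hat G(\theta_1)-\hat G(\theta_2)\|\le33\,C_s\|\theta_1-\theta_2\|+33\,\alpha\kappa .$$

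With the other constants fixed, $\alpha=O(m\log N/N)$ is admissible. The additive error therefore vanishes as $N$ grows, whereas the error in (2) does not.

When $m$ exceeds $N$, one can instead supply a density by adding noise before the attack, in the spirit of [16]. We apply Theorem 1 to each data point and use $(\varepsilon-\sigma)K\subset\xi+\varepsilon K\subset(\varepsilon+\sigma)K$ for $\xi\in\sigma K$.

**Corollary 1.** Fix any training set and a $c$-curved $K$. Let $\xi$ be uniform on $\sigma K$ with $0<\sigma\le\varepsilon$, and put $\tilde L(\theta)=\frac1N\sum_n\mathbb E\,\ell_\varepsilon(x_n+\xi,\theta)$. Suppose that Assumption 1 and $g\ge g_{\min}>0$ hold for the noisy data. Then $\hat L_{\varepsilon-\sigma}\le\tilde L\le\hat L_{\varepsilon+\sigma}$, and $\tilde L$ is smooth with constant

$$C_{\theta\theta}+\frac{\varepsilon BC_{\theta x}}{c\,g_{\min}}\Big(d-1+\frac{\varepsilon d}\sigma\Big).$$

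This constant involves neither $N$ nor $m$.

## 5 Conclusion

The smoothness theorems of Kanai et al. for linear classifiers extend to nonlinear models once the loss is averaged over a density. The weight vector is replaced by the input gradient at optimal attacks, and jumps between maxima contribute a finite amount of curvature. We determined the worst-case amount exactly for the $L_2$ and $L_\infty$ constraints. Whether similar bounds hold for iterative attacks remains open.

## A Proofs

We write $u(x,\theta)=\max_{\omega\in K}f(x+\varepsilon\omega,\theta)$. For a function $\Phi$ of the parameter, we write

$$\Delta_v\Phi(\theta)=\Phi(\theta+v)+\Phi(\theta-v)-2\Phi(\theta).$$

### A.1 Proof of Lemma 1

The function $u(\cdot,\theta)$ is locally Lipschitz, so it is differentiable almost everywhere. Let $x$ be a point of differentiability, with gradient $q$, and let $x+\varepsilon\omega$ be an optimal attack.

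The function $z\mapsto f(z+\varepsilon\omega,\theta)$ lies below $u(\cdot,\theta)$ and touches it at $x$. Hence $\nabla_xf(x+\varepsilon\omega,\theta)=q$. By first-order optimality on the convex set $K$, the point $\omega$ maximizes $q\cdot\omega$ over $K$. This maximizer is unique if $K$ is curved and $q\ne0$. It is also unique if $K$ is the cube and no coordinate of $q$ vanishes.

Where the optimal attack is unique, Danskin's theorem shows that $\ell_\varepsilon(x,\cdot)$ is differentiable at $\theta$ with gradient $\nabla_\theta\ell(x'(\theta),\theta)$. Each $\ell_\varepsilon(x,\cdot)$ is $C_\theta$-Lipschitz, so dominated convergence gives the last claim. ∎

### A.2 Proofs of Lemmas 2, 3 and 4

Fix $\theta_1,\theta_2$. Put $\theta(t)=\theta_1+t(\theta_2-\theta_1)$ for $t\in[0,1]$, and $\tau=B\|\theta_2-\theta_1\|$.

Let $n$ be the outer unit normal of $K$, which exists almost everywhere on $\partial K$. With $dS$ denoting surface measure, set $\nu=n/\|n\|_*$ and $d\mu=\|n\|_*\,dS$. Then $\nu\cdot\omega=\|\nu\|_*=1$ on $\partial K$. In polar coordinates $r\omega$ with $\omega\in\partial K$, Lebesgue measure is $r^{d-1}dr\,d\mu(\omega)$.

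The three lemmas use the same argument with different base measures. In case (b) we set $c=1$.

| Case | Lemma | Set $S$ | Base measure | $k$ |
|---|---|---|---|---|
| (a) | 2 | $\partial K$ | $\mu$ | $d-1$ |
| (b) | 3 | $\{-1,1\}^d$ | counting | $0$ |
| (c) | 4 | $K$ | Lebesgue | $d$ |

For $\beta>0$, let $P(\omega)=\exp(\beta f(x+\varepsilon\omega,\theta(t)))$, and let $Z$ be its integral over $S$. Brackets $\langle\cdot\rangle$ denote expectation over independent $\omega,\omega'\in S$, each with density $P/Z$. Define

$$w(x,t)=\langle\omega\rangle\in K,\qquad V=\langle\|\omega-\omega'\|^2\rangle,\qquad D=k+\varepsilon\operatorname{div}_xw .$$

The function $w$ is $C^1$. Write $q(\omega)=\nabla_xf(x+\varepsilon\omega,\theta(t))$. Then $\nabla_\omega P=\beta\varepsilon qP$ and

$$\operatorname{div}_xw=\beta\langle(\omega-w)\cdot q(\omega)\rangle.\tag{3}$$

**Step 1: the variance bounds the motion in $t$.** Let $\dot f(\omega)=\partial_tf(x+\varepsilon\omega,\theta(t))$. For $x\in\operatorname{supp}\rho$, this function is $\varepsilon\tau$-Lipschitz on $K$. Therefore

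$$\|\partial_tw\|=\frac\beta2\Big\|\big\langle(\omega-\omega')(\dot f(\omega)-\dot f(\omega'))\big\rangle\Big\|\le\frac{\beta\varepsilon\tau}2V.\tag{4}$$

**Step 2: a lower bound on the divergence.** Let $b(\omega)=\omega\cdot q(\omega)$ in cases (a) and (c), and $b(\omega)=\min_i\omega_iq_i(\omega)$ in case (b). We claim that

$$D\ge\beta\varepsilon\langle b(\omega)Q(\omega,\omega')\rangle\tag{5}$$

for a bounded function $Q\ge\frac c2\|\omega-\omega'\|^2$ that does not depend on $x,t,\beta$.

*Case (a).* The vector $w$ does not depend on $\omega$. The divergence theorem on $rK$ gives

$$\int_{rK}w\cdot\nabla P=r^{d-1}\int_{\partial K}P(r\omega)\,w\cdot\nu\,d\mu .$$

Differentiate at $r=1$, using polar coordinates on the left, and divide by $Z$:

$$\beta\varepsilon\langle w\cdot q\rangle=(d-1)\langle w\cdot\nu\rangle+\beta\varepsilon\langle b\;w\cdot\nu\rangle .$$

Substituting this into (3) yields the identity

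$$\varepsilon\operatorname{div}_xw+(d-1)\langle w\cdot\nu\rangle=\beta\varepsilon\langle b\,(1-w\cdot\nu)\rangle=\beta\varepsilon\big\langle b(\omega)\,\nu(\omega)\cdot(\omega-\omega')\big\rangle .$$

Since $w\cdot\nu\le1$, we obtain (5) with $Q=\nu(\omega)\cdot(\omega-\omega')$. The lower bound on $Q$ is Definition 1.

*Case (b).* For vertices, $\omega_i-\omega_i'=\frac12\omega_i(\omega_i-\omega_i')^2$. Hence $(\omega-\omega')\cdot q(\omega)\ge\frac12b(\omega)\|\omega-\omega'\|^2$. So (3) gives (5) with $Q=\frac12\|\omega-\omega'\|^2$.

*Case (c).* Let $\phi(\omega)=\|\omega-w\|^2+V/2$, which is the mean of $\|\omega-\omega'\|^2$ over $\omega'$. By (3), the divergence theorem and Definition 1,

$$D=\frac1Z\int_K\operatorname{div}_\omega\big((\omega-w)P\big)=\frac1Z\int_{\partial K}\nu\cdot(\omega-w)P\,d\mu\ge\frac c{2Z}\int_{\partial K}\phi P\,d\mu .$$

In particular, $D\ge0$ in this case. A second application of the divergence theorem gives

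$$\frac1Z\int_{\partial K}\phi P\,d\mu=\frac1Z\int_K\operatorname{div}_\omega(\omega\phi P)=d\langle\phi\rangle+2\langle\|\omega-w\|^2\rangle+\beta\varepsilon\langle b\phi\rangle\ge\beta\varepsilon\langle b\phi\rangle .$$

This proves (5) with $Q=\frac c2\|\omega-\omega'\|^2$.

**Step 3: the limit $\beta\to\infty$.** Let $E\subset\operatorname{supp}\rho$ be compact. Suppose that the relevant slope, $g$ or $g_\infty$, exceeds $\gamma>0$ at $(x,\theta(t))$ for all $(x,t)\in E\times[0,1]$.

By first-order optimality, every maximizer over $K$ then lies in $S$ and satisfies $b>\gamma$. Indeed, at a maximizer $b=\|q\|_*$ in cases (a) and (c), and $b=\min_i|q_i|$ in case (b).

The compact set $\{(x,t,\omega)\in E\times[0,1]\times S:b\le\gamma\}$ thus contains no maximizer. Hence $f\le u-2\zeta$ on it for some $\zeta>0$. By uniform continuity, $f\ge u-\zeta$ within a fixed distance of any maximizer. The base measure has full support on the compact set $S$, so the measure of these neighborhoods is bounded below.

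It follows that $\langle\mathbf 1_{b\le\gamma}\rangle=O(e^{-\beta\zeta})$. Since $b$ and $Q$ are bounded, (5) gives

$$D\ge\tfrac12\beta\varepsilon c\gamma V-o(1)$$

uniformly on $E\times[0,1]$. Combining this with (4) and integrating in $t$, we obtain

$$c\gamma\,\|w(x,1)-w(x,0)\|\le\tau\int_0^1D\,dt+o(1)\quad\text{uniformly for }x\in E.\tag{6}$$

Suppose also that the optimal attacks at $\theta_1$ and $\theta_2$ are unique. The Gibbs measures at $t=0$ and $t=1$ then concentrate on them, and

$$\varepsilon\,\|w(x,1)-w(x,0)\|\to\|x'(\theta_2)-x'(\theta_1)\|.\tag{7}$$

**Step 4: averaging over the data.** Take smooth, compactly supported cutoffs $0\le\chi_R\le1$ that equal one on the ball of radius $R$ and satisfy $\|\nabla\chi_R\|=O(1/R)$. The field $\chi_Rw$ takes values in $K$. By the definition of $I$,

$$\int\rho\chi_RD\,dx\le k+\varepsilon\int\rho\operatorname{div}(\chi_Rw)\,dx-\varepsilon\int\rho\,w\cdot\nabla\chi_R\,dx\le k+\varepsilon I+O(1/R),\tag{8}$$

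uniformly in $t$ and $\beta$.

In cases (a) and (b), take $0<\gamma<g_{\min}$ and $E=\operatorname{supp}\rho\cap\operatorname{supp}\chi_R$. Integrate (6) against $\rho\chi_R$ and use (8). By Lemma 1, (7) holds almost everywhere. Letting $\beta\to\infty$, then $R\to\infty$, and then $\gamma\uparrow g_{\min}$ gives

$$c\,g_{\min}\,\mathbb E\|x'(\theta_1)-x'(\theta_2)\|\le\varepsilon\tau(k+\varepsilon I).$$

This proves Lemmas 2 and 3.

In case (c), we claim that for $\rho$-almost every $x$,

$$c\,\bar g(x)\,\|x'(\theta_1)-x'(\theta_2)\|\le\varepsilon\liminf_{\beta\to\infty}\ \tau\int_0^1D\,dt .$$

If $\bar g(x)=0$, this follows from $D\ge0$. Otherwise, apply Lemma 1, (6) and (7) with $E=\{x\}$, and let $\gamma\uparrow\bar g(x)$. Since $D\ge0$, we can integrate against $\rho\chi_R$ and use Fatou's lemma together with (8). Letting $R\to\infty$ proves Lemma 4. ∎

Theorems 1, 2 and 5 follow as described in Section 3.

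### A.3 Proof of Theorem 3

**Reduction.** Let $J=\varepsilon(d-1+\varepsilon I)$ for the $L_2$ constraint, and $J=\varepsilon^2I$ for the $L_\infty$ constraint. We construct $C^1$ functions $f_0(z,\theta)=F(z)+\theta h(z)$, with $\theta$ in a bounded symmetric interval, that have three properties:

- The function $h$ is bounded and $B_0$-Lipschitz, with $B_0$ arbitrarily close to $1$.
- The relevant slope is at least $g_0$ for all $x$ and $\theta$, with $g_0$ arbitrarily close to $1$.
- For some $v>0$ in the interval, $v^{-2}\,\mathbb E\,\Delta_vu(x,0)$ is at least $J$ minus an arbitrarily small number. Here $u$ is the value function of $f_0$.

Given such a function, set $\lambda=Bg_0/(g_{\min}B_0)$ and

$$\ell(z,\theta)=\frac{C_{\theta\theta}}2\theta^2+\frac{C_{\theta x}\,g_{\min}}{B\,g_0}f_0(z,\lambda\theta).$$

This loss satisfies Assumption 1. The function $(B/C_{\theta x})\ell$ is a score with constant $B$ and slope at least $g_{\min}$. The Lipschitz constant of $L_\varepsilon'$ is at least any second difference quotient, and hence at least

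$$C_{\theta\theta}+\frac{BC_{\theta x}}{g_{\min}}\cdot\frac{g_0}{B_0^2}\cdot\frac{\mathbb E\,\Delta_vu(x,0)}{v^2}.$$

So the construction proves the theorem.

We use two facts below. First, $\Delta_vu\ge0$, because $u$ is convex in $\theta$. Second, by the layer-cake formula, $\rho$ is a mixture of uniform densities on centered Euclidean balls.

#### The $L_2$ constraint

The idea is to confine attacks to a fine grid of rays, colored like a checkerboard, and to let $\theta$ favor one color.

**Step 1: the grid.** Let $\xi$ be uniform on the unit sphere. For each large $n$, we find $a\in(0,1/n]$ and finite subsets $\Lambda_+,\Lambda_-$ of the sphere with the following properties. Write $t_\pm(\xi)=\max_{\omega\in\Lambda_\pm}\xi\cdot\omega$.

(i) The distance between $\Lambda_+$ and $\Lambda_-$ is at least $a$.

(ii) As $n\to\infty$, $t_\pm\to1$ uniformly on the sphere.

(iii) As $n\to\infty$, $|t_+-t_-|/a^2$ converges in law to $T=\frac12-\|y\|_\infty$, where $y$ is uniform on $[-\frac12,\frac12]^{d-1}$.

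By Vitali's covering theorem, there are finitely many disjoint closed caps of radius at most $1/n$ that cover all but a fraction $1/n$ of the sphere. Project each cap orthogonally onto the tangent plane at its center. The projection is $1$-Lipschitz, and it changes distances and volumes by factors $1+o(1)$.

In each plane, place the lattice $a\mathbb Z^{d-1}$. Let $\Lambda_+$ consist of the points of the caps that project to $aj$ with $\sum_ij_i$ even. Define $\Lambda_-$ in the same way with odd sums.

Call a cube of side $a$ centered at a lattice point *good* if it lies in the projected cap, at distance more than $2da$ from its rim. Choose $a$ so small that the caps are more than $2da$ apart and the preimages of good cubes cover all but a fraction $2/n$ of the sphere.

Property (i) is now immediate. Suppose that $\xi$ projects to $a(j+y)$ in a good cube centered at $aj$. The squared planar distances to the two parity classes are

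$$a^2\|y\|^2\qquad\text{and}\qquad a^2(\|y\|^2+1-2\|y\|_\infty).$$

The squared distances from $\xi$ to the corresponding sets $\Lambda_\pm$ differ from these by $o(a^2)$, uniformly. Since $t_\pm=1-\frac12\operatorname{dist}(\xi,\Lambda_\pm)^2$, this gives (iii). Such points $\xi$ fill a fraction $1-o(1)$ of the sphere, so they are $o(1)$-dense. This gives (ii).

**Step 2: the score.** Clip the function $(1+1/n)(a/2-\operatorname{dist}(\cdot,\Lambda_+))$ to $[-a/2,a/2]$. By (i), the result equals $\pm a/2$ near $\Lambda_\pm$. Mollifying it gives a smooth $(1+1/n)$-Lipschitz function $H$ with $|H|\le a/2$ and $H=\pm a/2$ on $\Lambda_\pm$.

On the sphere, let $W(\xi)=\prod_{\omega\in\Lambda_+\cup\Lambda_-}(1-\xi\cdot\omega)$. This function is non-negative and vanishes exactly on $\Lambda_+\cup\Lambda_-$.

Choose smooth functions $\chi,\psi$ on $[0,\infty)$ that vanish near $0$ and satisfy the following:

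- $0\le\chi\le1$, and $\chi=1$ on $[\varepsilon/2,\infty)$.
- $\psi$ is bounded, $0\le\psi(r)\le r$, $|\psi'|\le3$, and $\psi(r)=r$ on $[\varepsilon/2,n]$.

For $M>0$ and $|\theta|<1$, define $f_0=F+\theta h$ by

$$F(z)=\chi(\|z\|)\big(\|z\|-MW(z/\|z\|)\big),\qquad h(z)=\psi(\|z\|)\,H(z/\|z\|).$$

Then $\|\nabla h\|^2\le(3a/2)^2+(1+1/n)^2$, so we can take $B_0\to1$. The value $u$ is integrable because $\mathbb E\|x\|<\infty$.

For large $n$, no optimal attack has $\|z\|<\varepsilon/2$. Such a point has $f_0\le(1+a/2)\varepsilon/2$, and it is feasible only if $\|x\|<3\varepsilon/2$. In that case, (ii) provides $\omega\in\Lambda_+$ with $x\cdot\omega\ge\frac34\|x\|$. The point $\varepsilon\omega$ is then feasible and has the larger value $f_0\ge(1-a/2)\varepsilon$.

Where $\|z\|\ge\varepsilon/2$, the radial derivative of $f_0$ is at least $1-3a/2$. So we can take $g_0=1-3a/2$, independently of $M$.

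**Step 3: the second difference.** Write $x=s\xi$ with $s=\|x\|>0$. Under $\rho$, the direction $\xi$ is uniform and independent of $s$. If $t=\xi\cdot\omega$ is close to $1$, the farthest feasible point on the ray through $\omega$ has norm

$$r(t)=st+\sqrt{\varepsilon^2-s^2(1-t^2)},\qquad r(1)=s+\varepsilon,\qquad r'(1)=\frac{s(s+\varepsilon)}\varepsilon .$$

Rays with smaller $t$ reach no farther.

Fix $s$, take $n$ large, and put $r_\pm=r(t_\pm)$. As $M\to\infty$, the penalty confines the maximization to the rays, so

$$u(x,\theta)\to\max\{(1+\theta a/2)\,r_+,\ (1-\theta a/2)\,r_-\}.$$

Take $v=\alpha a$ with $\alpha\in(0,1)$. Using $\max\{A,A'\}=\frac12(A+A'+|A-A'|)$, we obtain

$$\lim_{M\to\infty}\frac{\Delta_vu(x,0)}{v^2}=\frac1{\alpha^2}\Big(\alpha\,\frac{r_++r_-}2-\frac{|r_+-r_-|}{a^2}\Big)_+ .$$

For fixed $s$ and $\alpha$, the right side is bounded. By (ii), (iii) and the mean value theorem, its mean over $\xi$ converges as $n\to\infty$ to

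$$\alpha^{-2}\,\mathbb E\big(\alpha r(1)-r'(1)T\big)_+ .$$

We have $\mathbb P(T\le t)=1-(1-2t)^{d-1}$ on $[0,\frac12]$, so $T$ has density $2(d-1)$ at zero. As $\alpha\to0$, the last display therefore tends to

$$(d-1)\frac{r(1)^2}{r'(1)}=\varepsilon(d-1)\Big(1+\frac\varepsilon s\Big).$$

Applying Fatou's lemma at each of the three limits gives

$$\liminf_{\alpha\to0}\ \liminf_{n\to\infty}\ \liminf_{M\to\infty}\ \frac{\mathbb E\,\Delta_vu(x,0)}{v^2}\ge\varepsilon\big(d-1+\varepsilon(d-1)\,\mathbb E\|x\|^{-1}\big).$$

For the uniform density on a ball of radius $R$, both $I$ and $(d-1)\mathbb E\|x\|^{-1}$ equal $d/R$. By convexity of $I$, the mixture $\rho$ satisfies $I\le(d-1)\mathbb E\|x\|^{-1}$. The right side is thus at least $J$.

#### The $L_\infty$ constraint

Let $F(z)=\sum_i\phi(z_i)$, where $\phi$ is $C^1$, $\phi(s)=|s|$ for $|s|\ge\varepsilon/2$, and $\phi\le\varepsilon/2$ elsewhere. Let $h$ be a sufficiently fine mollification of

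$$\operatorname{sign}\Big(\prod_iz_i\Big)\,\min\Big\{\varepsilon,\ (1+1/n)\min_i|z_i|\Big\}.$$

Then $|h|\le\varepsilon$, and $h$ is $(1+1/n)$-Lipschitz. For some $\varepsilon'\in(\varepsilon/2,\varepsilon)$, it equals $\varepsilon\operatorname{sign}(\prod_iz_i)$ on the set $O=\{z:\min_i|z_i|>\varepsilon'\}$.

Restrict to $|\theta|<(\varepsilon-\varepsilon')/(2\varepsilon)$. A feasible point outside $O$ has $F\le u(x,0)-(\varepsilon-\varepsilon')$, so it is not optimal. Hence all optimal attacks lie in $O$, and $g_\infty=1$.

Let $s=\min_i|x_i|$, and suppose that $0<s<\varepsilon v$ for some $v$ in the parameter interval. Consider the vertex $x+\varepsilon\operatorname{sign}(x)$, and the vertex obtained by reversing the perturbation in a coordinate that attains $s$. Both lie in $O$. Their values of $F$ are $u(x,0)$ and $u(x,0)-2s$, and their values of $h$ are $\varepsilon$ and $-\varepsilon$ in some order.

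Using one vertex at $\theta=v$ and the other at $\theta=-v$ gives $\Delta_vu(x,0)\ge2(\varepsilon v-s)$. Therefore

$$\mathbb E\,\Delta_vu(x,0)\ge2\int_0^{\varepsilon v}\mathbb P(s\le t)\,dt .$$

For the uniform density on a centered ball, both $I$ and $\lim_{t\to0}\mathbb P(s\le t)/t$ equal $2d$ times the area of an equatorial section divided by the volume. Fatou's lemma and convexity of $I$ give $\liminf_{t\to0}\mathbb P(s\le t)/t\ge I$ for the mixture $\rho$. Hence

$$\liminf_{v\to0}\ v^{-2}\,\mathbb E\,\Delta_vu(x,0)\ge\varepsilon^2I=J.\qquad∎$$

### A.4 Proof of Theorem 4

By Assumption 1, $\ell_\varepsilon(x,\theta)+\frac{C_{\theta\theta}}2\|\theta\|^2$ is a maximum of convex functions of $\theta$, so it is convex. We use the following elementary fact here and in Section A.5.

**Lemma 5.** Let $\Phi$ be convex, and suppose that $\Delta_v\Phi(\theta_1)\le\Omega$ for all $\|v\|\le2s$. If $\|\theta_1-\theta_2\|\le s$, then any subgradients $\xi_i\in\partial\Phi(\theta_i)$ satisfy $\|\xi_1-\xi_2\|\le\Omega/s$.

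*Proof.* The function $\Phi_1(v)=\Phi(\theta_1+v)-\Phi(\theta_1)-\xi_1\cdot v$ is non-negative, and $\Phi_1(v)+\Phi_1(-v)=\Delta_v\Phi(\theta_1)$. So $0\le\Phi_1\le\Omega$ on the ball of radius $2s$. The vector $\xi_2-\xi_1$ is a subgradient of $\Phi_1$ at $v_0=\theta_2-\theta_1$. For every unit vector $e$, this gives $s\,e\cdot(\xi_2-\xi_1)\le\Phi_1(v_0+se)-\Phi_1(v_0)\le\Omega$. ∎

**Part 1.** We approximate $K$ by curved balls. Fix a closed ball $\Theta_0\subset\Theta$. Below, $C$ denotes constants independent of the small number $\eta>0$. Define

$$\psi_\eta(s)=\begin{cases}|s|^p,&|s|\ge\eta,\\ \frac p2\eta^{p-2}s^2-(\frac p2-1)\eta^p,&|s|<\eta.\end{cases}$$

This function is $C^1$ and $p\eta^{p-2}$-strongly convex, and $0\le|s|^p-\psi_\eta(s)\le(\frac p2-1)\eta^p$. Let $\Psi_\eta(\omega)=\sum_i\psi_\eta(\omega_i)$. Then $K_\eta=\{\Psi_\eta\le1\}$ is a norm ball with

$$K\subset K_\eta\subset(1+C\eta^p)K .$$

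For $\omega\in\partial K_\eta$ and $\omega'\in K_\eta$, strong convexity gives

$$\nabla\Psi_\eta(\omega)\cdot(\omega-\omega')\ge\tfrac p2\eta^{p-2}\|\omega-\omega'\|^2 .$$

Since $0<\omega\cdot\nabla\Psi_\eta(\omega)\le C$, the ball $K_\eta$ is $(\eta^{p-2}/C)$-curved.

For small $\eta$, we have $\operatorname{supp}\rho+\varepsilon K_\eta\subset\mathcal X$, and the total variation defined by $K_\eta$ is at most $2I$. Moreover, the slope defined by $K_\eta$ is at least $g_{\min}/2$ on $\operatorname{supp}\rho\times\Theta_0$. Otherwise, by compactness, a sequence of optimal attacks with $\eta\to0$ would converge to an optimal attack for $K$ with $\|\nabla_xf\|_*\le g_{\min}/2$.

By Theorem 1, the population loss for $K_\eta$ is $C\eta^{2-p}$-smooth in the interior of $\Theta_0$. It differs from $L_\varepsilon$ by at most $C\eta^p$, because $\ell$ is Lipschitz on compact sets. Thus, whenever $\theta\pm v$ lie in this interior,

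$$\Delta_vL_\varepsilon(\theta)\le C\big(\eta^{2-p}\|v\|^2+\eta^p\big).$$

For small $v$, the choice $\eta=\|v\|^{1/(p-1)}$ gives the bound $C\|v\|^{p/(p-1)}$. Now apply Lemma 5 to $L_\varepsilon+\frac{C_{\theta\theta}}2\|\theta\|^2$. Taking $\theta_1=\theta_2$ and $s\to0$ proves differentiability. Taking $s=\|\theta_1-\theta_2\|$ proves the Hölder bound.

**Part 2.** For the linear logistic model,

$$L_\varepsilon(\theta)=\Psi(\theta,\|\theta\|_*),\qquad\Psi(\theta,s)=\mathbb E\log\big(1+e^{-y\theta\cdot x+\varepsilon s}\big).$$

The function $\Psi$ is infinitely differentiable, and $\partial_s\Psi>0$. By the implicit function theorem, $\|\theta\|_*$ is locally an infinitely differentiable function of $(\theta,L_\varepsilon(\theta))$. So differentiability of $L_\varepsilon$, and local Hölder or Lipschitz continuity of its gradient, pass to the dual norm.

For $p=\infty$, the dual norm is not differentiable at $e_1$. For $p=1$, it is not differentiable at $e_1+e_2$. For $2<p<\infty$, its derivative in the direction $e_2$ at $e_1+se_2$ is asymptotic to $s^{1/(p-1)}$ as $s\downarrow0$. This rules out larger exponents.

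The remaining claim is the classical duality between smoothness and uniform convexity (see [3]), whose proof we recall. Suppose that the dual norm has a locally Lipschitz gradient away from zero. If $\omega\in K$ and $\nu\cdot\omega=\|\nu\|_*=1$, then $\omega$ is this gradient at $\nu$. By compactness, there are $M,r_0>0$, independent of $\nu$, such that

$$(\nu+v)\cdot\omega'\le\|\nu+v\|_*\le1+\omega\cdot v+\tfrac M2\|v\|^2\qquad(\omega'\in K,\ \|v\|\le r_0).$$

Enlarge $M$ so that $2r_K/M\le r_0$, and take $v=(\omega'-\omega)/M$. This gives $\nu\cdot(\omega-\omega')\ge\|\omega-\omega'\|^2/(2M)$, so $K$ is curved. ∎

### A.5 Proof of Theorem 6

Put $s=\alpha\kappa/C_s$. The excess loss

$$e(x,\theta)=\ell_\varepsilon(x,\theta)-\ell(x,\theta)=\max_{\omega\in K}\big[\ell(x+\varepsilon\omega,\theta)-\ell(x,\theta)\big]$$

is $\kappa$-Lipschitz in $\theta$ by Assumption 1. For $\theta\in\Theta_0$ and $\|v\|\le2s$, define

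$$X_{\theta,v}(x)=\frac{(\Delta_ve(x,\theta))_+}{4\kappa s}\in[0,1],\qquad Y_{\theta,v}(x)=\Delta_v\ell_\varepsilon(x,\theta)+C_{\theta\theta}\|v\|^2\ge0 .$$

Since $|\Delta_v\ell|\le C_{\theta\theta}\|v\|^2$, we have

$$4\kappa sX\le Y\le4\kappa sX+8C_{\theta\theta}s^2 .\tag{9}$$

Smoothness of $L_\varepsilon$ gives $\mathbb EY\le(C_s+C_{\theta\theta})\|v\|^2\le8C_ss^2$. Hence $\mathbb EX\le2\alpha$.

Let bars denote sample means. Using $e^X\le1+2X$ on $[0,1]$ and Markov's inequality, we get, for fixed $(\theta,v)$,

$$\mathbb P(\bar X\ge5\alpha)\le e^{-5N\alpha}(1+4\alpha)^N\le e^{-N\alpha}.$$

Take an $(\alpha s/2)$-net of $\Theta_0$ and an $\alpha s$-net of $\{\|v\|\le2s\}$. They can be chosen with at most $(1+4R/(\alpha s))^m$ and $(1+4/\alpha)^m$ points. By the condition on $N$ and a union bound, with probability at least $1-\eta$ we have $\bar X\le5\alpha$ at all pairs of net points.

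The function $\Delta_ve$ is $4\kappa$-Lipschitz in $\theta$ and $2\kappa$-Lipschitz in $v$. On the same event, therefore, $\bar X\le6\alpha$ for all $(\theta,v)$. By (9), $\bar Y\le32C_ss^2$.

Now $\bar Y$ is the second difference of the convex function $\hat L_\varepsilon+\frac{C_{\theta\theta}}2\|\theta\|^2$. For any choice of optimal attacks, $\hat G(\theta)+C_{\theta\theta}\theta$ is a subgradient of this function. Lemma 5 gives

$$\|\hat G(\theta_1)-\hat G(\theta_2)\|\le33\,C_ss\qquad\text{whenever }\theta_1,\theta_2\in\Theta_0\text{ and }\|\theta_1-\theta_2\|\le s .$$

A general segment in $\Theta_0$ splits into at most $1+\|\theta_1-\theta_2\|/s$ pieces of length at most $s$. Summing over the pieces and using $C_ss=\alpha\kappa$ completes the proof. ∎
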